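\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathcal{X}}
\allowdisplaybreaks

\begin{document}

\title{\bf Which regressors can be their own controls?\\ The two-way Mundlak device under a generalized factor structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a panel regression containing an unknown function of loadings and factors, unit and time averages of the regressors have been proposed as controls that make this function mean independent of the regressors. We determine when this works for every such function. Under regularity conditions, with regressors that are heterogeneous in both dimensions, the two averages never suffice. Once the grand mean is added, they suffice in arbitrarily large panels if and only if, up to an affine transformation, the regressors are conditionally independent and each is additive Gaussian or multiplicative Poisson. This holds for fixed and for large $T$. In every other design with $N\asymp T$, no function of the three averages brings the violation below order $1/\sqrt{NT}$, and this order is sharp. We also compute the asymptotic bias of the partially linear estimator built on the averages. It vanishes for all factor structures exactly when the regressor has the mean and variance of a two-way generalized linear model with canonical link.
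\end{abstract}

\section{Introduction}

Consider the panel data model
\begin{equation}\label{model}
y_{it}=x_{it}'\beta+m_0(\lambda_i,f_t)+u_{it},\qquad 1\le i\le N,\quad 1\le t\le T,
\end{equation}
where $x_{it}\in\mathbb R^k$, the loadings $\lambda_i$ and factors $f_t$ are unobserved and may be related to $x_{it}$, and $m_0$ is unknown. Rodriguez-Poo, Soberon and Sperlich (2025) identify $\beta$ through a control $w_{it}$ such that
\begin{equation}\label{cmi}
E[m_0(\lambda_i,f_t)\mid x_{it},w_{it}]=E[m_0(\lambda_i,f_t)\mid w_{it}].
\end{equation}
This is their Assumption 2, and it reduces (\ref{model}) to a partially linear regression. As candidates for $w_{it}$ they name the unit average $\bar x_i=T^{-1}\sum_tx_{it}$, the period average $\bar x_t=N^{-1}\sum_ix_{it}$, and the product of the two.

These controls need no outside data. However, they are computed from the regressors, so using them in (\ref{cmi}) while leaving $m_0$ free is an implicit restriction on how the regressors are generated. This paper asks what that restriction is.

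With one-way effects the device of Mundlak (1978) is well understood. Altonji and Matzkin (2005) use symmetric functions of a group's regressors as controls. Arkhangelsky and Imbens (2024) show that group averages of sufficient statistics work for every exponential family, and Arkhangelsky and Imbens (2022) use sufficient statistics for unit effects in panels. In the converse direction, Sudakov (1979) shows that a statistic sufficient for each single observation of an i.i.d.\ sample is sufficient for the sample.

With two-way effects, linear adjustment for both averages reproduces the two-way fixed effects estimator (Wooldridge, 2025). Section 3.2 of the 2019 version of Arkhangelsky and Imbens (2024) suggests reading this identity as conditioning on sufficient statistics, and leaves the development open. The closest characterization we know is by Lauritzen (2003): row--column exchangeable binary arrays whose probabilities depend only on the full list of margins are mixtures of Rasch models. Condition (\ref{cmi}) concerns one cell and its own margins, and the answer is different. In particular, the Rasch model fails.

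A separate literature uses averages as noisy proxies for the effects (Bonhomme, Lamadon and Manresa, 2022). Building on Freeman and Weidner (2023), Beyhum and Mugnier (2025) and Freeman and Kristensen (2026) obtain $\sqrt{NT}$-inference from estimators designed to be insensitive to proxy errors. The last paper also shows, under high-level conditions, that regression on the proxies has a bias of order $1/T+1/N$. It does not compute this bias in full or say when it vanishes.

In sum, we establish the following. i) The pair $(\bar x_i,\bar x_t)$ never satisfies (\ref{cmi}) for all $m_0$. ii) With the grand mean $\bar x$ added, the designs that satisfy it in arbitrarily large panels are exactly the additive Gaussian and multiplicative Poisson ones, and their combinations. iii) For comparable $N$ and $T$ the list does not grow if one allows any function of the averages and any violation of order $o(1/\sqrt{NT})$. iv) The partially linear estimator is correctly centered on a larger class of designs, which we also determine. Results i)--iii) need no parametric family and no injectivity of the averages, and they hold for each fixed distribution of the effects.

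Section 2 sets out the model and the classification. Section 3 treats the estimator, and Section 4 concludes. All proofs are in Appendix A.

\section{Validity of the controls}

\subsection{Modeling and definitions}

Write $\theta=(\lambda,f)$ and let $\D$ be the $\sigma$-field generated by all loadings and factors. The expectations in (\ref{cmi}) integrate over both, so we use a sampling scheme in which both are random.

\begin{assumption}\label{a1}
The $\lambda_i$ are i.i.d., the $f_t$ are i.i.d., and the two sequences are independent. Their laws have continuous, strictly positive densities on compact rectangles $\Lambda\subset\mathbb R^{d_\lambda}$ and $F\subset\mathbb R^{d_f}$. Given $\D$, the $x_{it}$ are independent with densities $p(\cdot\mid\lambda_i,f_t)$.
\end{assumption}

Densities of $x_{it}$ refer to the product of Lebesgue and counting measures on $\mathbb G=\mathbb R^{k_1}\times\mathbb Z^{k_2}$, $k_1+k_2=k$. Continuous, count and binary regressors are thus allowed. We call $p$, together with the two latent laws, the \emph{design}. It does not change with $N$ or $T$.

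\begin{assumption}\label{a2}
Each $p(\cdot\mid\theta)$ is positive exactly on $\X=\X_1\times\dots\times\X_k$, where every $\X_j$ is an open interval or a set of at least two consecutive integers. The functions $\log p$ and $\nabla_\theta\log p$ are continuous on $\X\times\Lambda\times F$. For some $c,C>0$, $p(x\mid\theta)\le Ce^{-c|x|}$ and $|\nabla_\theta\log p(x\mid\theta)|\le C(1+|x|)^C$.
\end{assumption}

\begin{assumption}\label{a3}
The information matrices
\[
I_1(\lambda)=E[\nabla_\lambda\log p\,(\nabla_\lambda\log p)'\mid\lambda_i=\lambda],\qquad
I_2(f)=E[\nabla_f\log p\,(\nabla_f\log p)'\mid f_t=f],
\]
where $p=p(x_{it}\mid\lambda_i,f_t)$, have rank at least $k$ almost everywhere.
\end{assumption}

For one regressor, Assumption \ref{a3} says only that its law responds to the loading and to the factor almost everywhere. For several regressors it requires at least $k$ effective dimensions of heterogeneity on each side. Some such condition is needed to exclude one-way designs and regressors that are pure noise.

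Let $\mu(\theta)$ and $\Sigma(\theta)$ be the mean and covariance matrix of $p(\cdot\mid\theta)$. With $E_\lambda$ and $E_f$ denoting integration over one latent variable, put
\[
a(\lambda)=E_f\mu,\qquad b(f)=E_\lambda\mu,\qquad \Sigma_1(\lambda)=E_f\Sigma,\qquad\Sigma_2(f)=E_\lambda\Sigma .
\]
A dot denotes a derivative. The controls of interest are
\[
w^{(2)}_{it}=(\bar x_i,\bar x_t),\qquad w^{(3)}_{it}=(\bar x_i,\bar x_t,\bar x),
\]
and functions of them. We measure the violation of (\ref{cmi}) at $m_0=m$ by
\[
\Delta(m;w)=E\big|E[m(\lambda_i,f_t)\mid x_{it},w_{it}]-E[m(\lambda_i,f_t)\mid w_{it}]\big| .
\]

Call a design \emph{Poisson--Gaussian} if, after one invertible affine transformation of $x_{it}$, its coordinates are independent given $\D$ and the $j$th has law
\begin{equation}\label{pg}
\mathcal N\big(\alpha_j(\lambda_i)+\gamma_j(f_t),\,1\big)\qquad\text{or}\qquad \mathrm{Poisson}\big(e^{\alpha_j(\lambda_i)+\gamma_j(f_t)}\big)
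\end{equation}
for some functions $\alpha_j,\gamma_j$. The underlying exponential families are those with affine variance function in Letac (1989).

\subsection{Exact and asymptotic properties}

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{itemize}
\item[(i)] If the design is Poisson--Gaussian, then $w^{(3)}$ satisfies (\ref{cmi}) for every bounded measurable $m_0$ and all $N,T\ge2$.
\item[(ii)] Suppose that, for infinitely many pairs $(N,T)$ with $N,T\ge3$, $w^{(3)}$ satisfies (\ref{cmi}) for every polynomial $m_0$. Then the design is Poisson--Gaussian.
\item[(iii)] For every design and all $N,T\ge2$, $w^{(2)}$ violates (\ref{cmi}) for some polynomial $m_0$.
\end{itemize}
\end{theorem}

Part (ii) covers $N\to\infty$ with $T$ fixed as well as $N,T\to\infty$ at any relative speed. It excludes every binary regressor, logit included. It also excludes Gaussian regressors with mean $\lambda_if_t$ or with variance depending on the effects, and additive regressors with non-Gaussian noise.

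For inference, a violation that is small relative to $1/\sqrt{NT}$ might be acceptable. One might also hope that a well-chosen function of the averages, such as their product, does better than the averages themselves. The next theorem rules out both possibilities.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold and fix $L\ge1$.
\begin{itemize}
\item[(i)] If the design is not Poisson--Gaussian, there are a finite set $\mathcal M$ of continuously differentiable functions and constants $c,n_0>0$ such that
\[
\inf_g\ \max_{m\in\mathcal M}\ \Delta\big(m;g(w^{(3)})\big)\ \ge\ \frac{c}{\sqrt{NT}}
\]
whenever $N,T\ge n_0$ and $L^{-1}\le N/T\le L$. The infimum is over all measurable maps $g$, which may depend on $N$, $T$ and the design.
\item[(ii)] With $w^{(2)}$ in place of $w^{(3)}$, the same conclusion holds for every design.
\item[(iii)] If $a$ and $b$ are injective with Lipschitz inverses, then for every Lipschitz $m$ and $j=2,3$, $\Delta(m;w^{(j)})=O(1/\min(N,T))$ as $N,T\to\infty$.
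\end{itemize}
\end{theorem}

Thus, for $N\asymp T$, the violation is either exactly zero or at least as large as a parametric standard error. By (iii), the order of the lower bound cannot be improved.

The proof compares two variance bounds. Under (\ref{cmi}), $E[\psi(x_{it})\mid w_{it}]$ is an unbiased estimator of $E[\psi(x_{it})\mid\lambda_i,f_t]$. Its variance is limited from above by how little one observation can affect an average. It is limited from below by the Cram\'er--Rao inequality. After a suitable averaging over the effects the two bounds coincide. This forces an exponential family with additive natural parameter. It also forces the grand mean to reveal how the other periods' factors shift $\bar x_i$, and only the laws in (\ref{pg}) allow this.

\section{Consequences for estimation}

Condition (\ref{cmi}) averages over the effects of all other units and periods, whereas a regression is fitted within one realized panel. The estimator may therefore be correctly centered even when (\ref{cmi}) fails. We settle this for one regressor. The grand mean is constant within the sample and plays no role here.

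\begin{assumption}\label{a4}
$k=d_\lambda=d_f=1$. The functions $\mu$ and $m_0$ extend to infinitely differentiable functions near $\Lambda\times F$, and $\dot a,\dot b>0$. Given $\D$ and all regressors, the $u_{it}$ are independent with mean zero, variance $\sigma_u^2$ and uniformly bounded fourth moments.
\end{assumption}

Let $\widehat\beta$ be the coefficient of $x_{it}$ in the least squares regression of $y_{it}$ on $x_{it}$ and the products $\bar x_i^{\,j}\bar x_t^{\,l}$, $0\le j,l\le K$. This is the profile least squares estimator of Rodriguez-Poo et al.\ (2025) with a series smoother in place of their local linear one.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold. Let $N,T\to\infty$ with $N\asymp T$, and let $K\asymp T^\varepsilon$ with $0<\varepsilon<1/12$.
\begin{itemize}
\item[(i)] We have
\[
\sqrt{NT}\Big(\widehat\beta-\beta-\frac{\mathcal B_1}{T}-\frac{\mathcal B_2}{N}\Big)\overset{d}{\to}\mathcal N\Big(0,\frac{\sigma_u^2}{E\Sigma}\Big),
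\]
where
\[
\mathcal B_1=\frac1{E\Sigma}E\Big[\frac{\partial_\lambda m_0}{\dot a}\Big(\frac{\Sigma_1\,\partial_\lambda\mu}{\dot a}-\Sigma\Big)\Big],\qquad
\mathcal B_2=\frac1{E\Sigma}E\Big[\frac{\partial_f m_0}{\dot b}\Big(\frac{\Sigma_2\,\partial_f\mu}{\dot b}-\Sigma\Big)\Big].
\]
\item[(ii)] $\mathcal B_1=\mathcal B_2=0$ for every smooth $m_0$ if and only if there are continuously differentiable $G,\alpha,\gamma$ such that
\begin{equation}\label{link}
\mu(\lambda,f)=G\big(\alpha(\lambda)+\gamma(f)\big),\qquad \Sigma(\lambda,f)=\dot G\big(\alpha(\lambda)+\gamma(f)\big).
\end{equation}
\end{itemize}
\end{theorem}

Each bias is a difference of two terms. The first arises because the average is a noisy proxy. The second arises because the average contains $x_{it}$ itself. Condition (\ref{link}), the mean--variance relation of a canonical link, is exactly what makes them cancel.

For a binary regressor, (\ref{link}) reads $\dot G=G(1-G)$, so the two-way logit is the only binary design without bias. For the standard interactive design $x_{it}=\lambda_if_t+v_{it}$, with $v_{it}\sim\mathcal N(0,1)$, positive effects and $m_0=\lambda f$, the theorem gives
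\[
\mathcal B_1=\Var(f_t)/(Ef_t)^2,\qquad \mathcal B_2=\Var(\lambda_i)/(E\lambda_i)^2 .
\]
Both are positive. The limit law of $\sqrt{NT}(\widehat\beta-\beta)$ is then off center for every limit of $N/T$ in $(0,\infty)$, although the averages identify the effects.

\section{Conclusion}

With one-way effects, averages are valid controls for every natural exponential family. With an unrestricted two-way factor structure, mean independence given the averages requires the grand mean and amounts to assuming Gaussian or Poisson regressors. The partially linear estimator needs less, namely (\ref{link}). Both conditions concern only the regressors. When (\ref{link}) is doubtful, the orthogonalized estimators cited in the Introduction are the natural alternative.

Our results do not concern external controls, serially dependent factors, or designs with more averages than dimensions of heterogeneity. Theorem \ref{t1}(ii) also leaves open whether some other design can satisfy (\ref{cmi}) at finitely many exceptional panel sizes.

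\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Altonji, J. and R. Matzkin (2005). Cross section and panel data estimators for nonseparable models with endogenous regressors. \emph{Econometrica} 73.
\item Arkhangelsky, D. and G. Imbens (2022). Doubly robust identification for causal panel data models. \emph{Econometrics Journal} 25.
\item Arkhangelsky, D. and G. Imbens (2024). Fixed effects and the generalized Mundlak estimator. \emph{Review of Economic Studies} 91. Earlier versions: arXiv:1807.02099.
\item Beyhum, J. and M. Mugnier (2025). Inference after discretizing time-varying unobserved heterogeneity. arXiv:2412.07352.
\item Bonhomme, S., T. Lamadon and E. Manresa (2022). Discretizing unobserved heterogeneity. \emph{Econometrica} 90.
\item Diaconis, P. and D. Freedman (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. \emph{Journal of Theoretical Probability} 1.
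\item Freeman, H. and D. Kristensen (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.
\item Freeman, H. and M. Weidner (2023). Linear panel regressions with two-way unobserved heterogeneity. \emph{Journal of Econometrics} 237.
\item Gill, R. and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item Lauritzen, S. (2003). Rasch models with exchangeable rows and columns. In \emph{Bayesian Statistics 7}. Oxford University Press.
\item Letac, G. (1989). Le probl\`eme de la classification des familles exponentielles naturelles de $\mathbb R^d$ ayant une fonction variance quadratique. In \emph{Probability Measures on Groups IX}. Springer.
\item Mundlak, Y. (1978). On the pooling of time series and cross section data. \emph{Econometrica} 46.
\item Petrov, V. (1975). \emph{Sums of Independent Random Variables}. Springer.
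\item Rodriguez-Poo, J. M., A. Soberon and S. Sperlich (2025). Inference on panel data models with a generalized factor structure. arXiv:2506.10690.
\item Sudakov, V. (1979). Geometric problems in the theory of infinite-dimensional probability distributions. \emph{Proceedings of the Steklov Institute of Mathematics} 141.
\item Wooldridge, J. (2025). Two-way fixed effects, the two-way Mundlak regression, and difference-in-differences estimators. \emph{Empirical Economics}.
\end{list}}

\section*{Appendix A: Proofs of Results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

By symmetry we take $T\le N$. Except in the proof of Theorem \ref{t3}, we work with the cell $(1,1)$ and write $x=x_{11}$, $\theta=(\lambda_1,f_1)$ and
\[
A=\sum_{t\ge2}x_{1t},\qquad B=\sum_{i\ge2}x_{i1},\qquad D=\sum_{i,t\ge2}x_{it}.
\]
Given $\D$, the vectors $x,A,B,D$ are independent. Let $M_A$, $V_A$, $q_A$ be the conditional mean, covariance and density of $A$, and similarly for $B$ and $D$. The control $w^{(2)}$ is equivalent to $(A+x,B+x)$, and $w^{(3)}$ to $(A+x,B+x,D-x)$. By compactness, the eigenvalues of $\Sigma$ are bounded away from zero and infinity.

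Call the design \emph{exponential} if
\[
p(x\mid\theta)=p_0(x)\exp\{\eta(\theta)'x-\kappa(\eta(\theta))\},
\]
and \emph{additive exponential} if also $\eta=\alpha(\lambda)+\gamma(f)$. By Assumption \ref{a2}, $\eta$ is then $C^1$ with values in the interior of the natural parameter space. There $\kappa$ is smooth, $\mu=\nabla\kappa(\eta)$ and $\Sigma=\nabla^2\kappa(\eta)$.

The first two lemmas use classical tilting and conditioning arguments; compare Petrov (1975) and Diaconis and Freedman (1988).

\begin{lemma}\label{l1}
Let $q$ be the density of a sum of $r$ independent vectors with densities $p(\cdot\mid\theta_j)$. Let $M$ and $V$ be its mean and covariance, and $\varphi_V$ the $\mathcal N(0,V)$ density. Uniformly in the $\theta_j$, as $r\to\infty$:
\begin{itemize}
\item[(i)] $r^{k/2}\sup_{y\in\mathbb G}|q(y)-\varphi_V(y-M)|\to0$;
\item[(ii)] for $y,z\in\mathbb G$ with $|y-M|\le r^{2/3}$ and $|z|\le r^{1/3}$,
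\[
q(y+z)/q(y)=1-z'V^{-1}(y-M)+O\big((1+|z|^2)r^{-2/3}\big).
\]
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} For $\tau$ in a small closed ball, the tilted densities proportional to $e^{\tau'x}p(x\mid\theta)$ are uniformly bounded, have uniform exponential tails, and form a compact subset of $L^1(\mathbb G)$. Their characteristic functions on $\mathbb R^{k_1}\times[-\pi,\pi]^{k_2}$ are bounded in $L^2$. By the form of $\X$, compactness and the Riemann--Lebesgue lemma, their moduli stay uniformly below one outside each neighborhood of zero. Hence, for small $\delta$, the characteristic function $\Phi_\tau$ of the centered tilted sum, whose covariance is $V_\tau$, satisfies
\[
\int_{|\xi|>\delta}|\Phi_\tau|=O(e^{-cr}),\qquad \Phi_\tau(\xi)=e^{-\xi'V_\tau\xi/2}+O(r|\xi|^3e^{-cr|\xi|^2})\quad(|\xi|\le\delta).
\]
Fourier inversion gives (i), also for the tilted density $q_\tau$.

For (ii), choose $\tau$ so that $q_\tau$ has mean $y$. Then $\tau=V^{-1}(y-M)+O(r^{-2/3})$ and $q_\tau(y)\ge cr^{-k/2}$. Moreover,
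\[
q_\tau(y+z)-q_\tau(y)=(2\pi)^{-k}\int(e^{-\mathrm i\xi'z}-1)\Phi_\tau(\xi)\,d\xi=O\big((1+|z|^2)r^{-k/2-1}\big).
\]
Now expand $q(y+z)/q(y)=e^{-\tau'z}q_\tau(y+z)/q_\tau(y)$. \hfill$\square$

\begin{lemma}\label{l2}
Let $p^*$ be the conditional density of $x$ given $(w^{(3)},\D)$, and put
\[
\Xi=\Sigma_1^{-1}\frac{A-M_A}{\sqrt T}+\sqrt{\frac TN}\;\Sigma_2^{-1}\frac{B-M_B}{\sqrt N}.
\]
As $T\to\infty$,
\[
E\Big(\int\big|p^*(z)-p(z\mid\theta)\{1+T^{-1/2}(z-\mu)'\Xi\}\big|\,dz\Big)^2=o(1/T).
\]
\end{lemma}

\noindent\textbf{Proof.} With $(y_A,y_B,y_D)=(A+x,B+x,D-x)$,
\[
p^*(z)\propto p(z\mid\theta)\,q_A(y_A-z)\,q_B(y_B-z)\,q_D(y_D+z).
\]
The $p^*$-mass of $\{|z|>(T-1)^{1/3}\}$ has expectation $O(e^{-cT^{1/3}})$, so we may discard that set and renormalize. By Bernstein's inequality, $y_A,y_B,y_D$ lie in the ranges of Lemma \ref{l1}(ii) outside an event of probability $O(e^{-cT^{1/3}})$. This event is negligible because $\Xi$ has bounded fourth moments. Off it, the product of the three $q$'s is proportional to
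\[
1+z'\tau+O\big((1+|z|^2)T^{-2/3}\big),\qquad \tau=V_A^{-1}(y_A-M_A)+V_B^{-1}(y_B-M_B)=O(T^{-1/3}).
\]
The linear term from $D$ is $O(|z|(NT)^{-1/3})$ and is part of the remainder. After normalizing, $p^*$ is within $O(T^{-2/3})$ of $p(z\mid\theta)\{1+(z-\mu)'\tau\}$ in $L^1$. Finally $V_A/T\to\Sigma_1$ and $V_B/N\to\Sigma_2$ in probability, with bounded inverses. Hence $E|\sqrt T\tau-\Xi|^2\to0$. \hfill$\square$

\begin{lemma}\label{l3}
Let the design be additive exponential. Put $Y=T^{-1/2}M_A$ and $\mathcal H=(f_1,\lambda_1,\dots,\lambda_N)$. Suppose that, along a sequence with $N\ge T\ge3$ and $N\to\infty$, there are functions $\widehat Y$ of $(x,A,B,D,\mathcal H)$ with $Y-\widehat Y\to0$ in probability. Then the design is Poisson--Gaussian. Moreover, the $\widehat Y$ cannot all be free of $D$.
\end{lemma}

\noindent\textbf{Proof.} We may assume that $T$ is constant or tends to infinity. Write $\alpha_i=\alpha(\lambda_i)$, $\gamma_t=\gamma(f_t)$ and
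\[
\phi(z)=\nabla\kappa(\alpha_1+z),\qquad h_N(z)=\frac1{N-1}\sum_{i\ge2}\nabla\kappa(\alpha_i+z).
\]
Then $M_A=\sum_{t\ge2}\phi(\gamma_t)$ and $M_D=(N-1)\sum_{t\ge2}h_N(\gamma_t)$.

\emph{Step 1: resampling.} Form $\lfloor(T-1)/2\rfloor$ disjoint pairs in $\{2,\dots,T\}$. Independently for each pair $\{s,t\}$, redraw $(f_s,f_t)$ from its conditional law given $\mathcal H$ and $h_N(\gamma_s)+h_N(\gamma_t)$. The new effects have the same law as the old ones, and the same $\mathcal H$ and $M_D$. Let $Y^*$ be the new value of $Y$.

Compare the conditional laws of $(x,A,B,D)$ under the two sets of effects. The laws of $x$ and $B$ agree. The two laws of $D$ have equal means and covariances of order $NT$. By Lemma \ref{l1}(i) their overlap, the integral of the smaller density, is bounded below for large $N$. For fixed $\ell$, the same is true of $A$ on $\{|Y-Y^*|\le\ell\}$. This follows from Lemma \ref{l1}(i) if $T\to\infty$, and from positivity and compactness if $T$ is constant.

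On that event the two data vectors can thus be coupled to coincide with conditional probability at least some $c_\ell>0$. When they coincide, so do the values of $\widehat Y$. Hence for every $\delta>0$,
\[
c_\ell\,P(\delta<|Y-Y^*|\le\ell)\le2P(|Y-\widehat Y|>\delta/2)\to0 .
\]
Given $\mathcal H$, $\sqrt T(Y-Y^*)$ is a sum of bounded, independent, centered terms. So $E|Y-Y^*|^4$ is bounded, and $E|Y-Y^*|^2\to0$. The number of pairs is at least $T/4$, so
\begin{equation}\label{pairs}
E\tr\Var\big(\phi(\gamma_2)+\phi(\gamma_3)\,\big|\,\mathcal H,\ h_N(\gamma_2)+h_N(\gamma_3)\big)\to0 .
\end{equation}

If $\widehat Y$ is free of $D$, redraw $f_2,\dots,f_T$ without any constraint and couple only $(x,A,B)$. The same argument gives $\Var(\phi(\gamma_2)\mid\lambda_1)=0$. This is impossible, because $\nabla\kappa$ is injective and $\gamma$ is not constant.

\emph{Step 2: a functional equation.} Here $I_1=\dot\alpha'\Sigma_1\dot\alpha$ and $I_2=\dot\gamma'\Sigma_2\dot\gamma$. By Assumption \ref{a3}, $\alpha$ and $\gamma$ are submersions near some interior points. So $\alpha(\Lambda)$ has an interior point, and the law of $\gamma_t$ dominates a multiple of Lebesgue measure on some ball.

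On that ball, $h_N\to h=E\nabla\kappa(\alpha_2+\cdot)$ in $C^1$ almost surely. These maps have symmetric Jacobians with eigenvalues bounded away from zero and infinity, so they are diffeomorphisms onto their images. Choose a closed ball $J$ in the interior of the image of $h$. Almost surely, $h_N^{-1}$ is eventually defined on $J$ and converges uniformly there to $h^{-1}$.

Change variables to $y=h_N(\gamma_2)$, $y^*=h_N(\gamma_3)$. Given $\mathcal H$, the expectation in (\ref{pairs}) is eventually at least a fixed multiple of the squared $L^2(J\times J)$ distance from $\phi(h_N^{-1}y)+\phi(h_N^{-1}y^*)$ to the closed subspace of functions of $y+y^*$. By Fatou's lemma, $\phi(h^{-1}y)+\phi(h^{-1}y^*)$ is a function of $y+y^*$ for almost every $\lambda_1$. Differentiating with $y+y^*$ fixed shows that $\phi\circ h^{-1}$ has a constant Jacobian on $J$. Thus $\nabla^2\kappa(\alpha_1+z)\dot h(z)^{-1}$ does not depend on $z\in h^{-1}(J)$. By continuity this holds for all $\alpha_1\in\alpha(\Lambda)$.

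\emph{Step 3: its solutions.} Let $\eta_0$ be the sum of an interior point of $\alpha(\Lambda)$ and one of $h^{-1}(J)$. Put $H(u)=\nabla^2\kappa(\eta_0+u)$. By Step 2,
\[
H(u+u^*)=H(u)H(0)^{-1}H(u^*)\qquad\text{for small }u,u^* .
\]
After a linear transformation of $x$ we have $H(0)=I$. The symmetric matrices $H(u)$ then commute, so a rotation makes all of them diagonal. A function with diagonal Hessian is separable: $\kappa(\eta_0+u)=\sum_j\kappa_j(u_j)$ near zero. The equation now gives $\ddot\kappa_j(s)=e^{c_js}$ for constants $c_j$.

A moment generating function near zero determines the law. Under $\eta_0$ the coordinates are therefore independent. Up to a shift, the $j$th is standard normal if $c_j=0$, and $c_j$ times a Poisson variable otherwise. Tilting by $\alpha(\lambda)+\gamma(f)-\eta_0$ gives (\ref{pg}). \hfill$\square$

\medskip
Let $\Psi=\{\cos(\xi'x),\sin(\xi'x):\xi\in\mathbb Q^k\}$ and $\bar\psi(\theta)=E[\psi(x)\mid\theta]$. Let $\mathcal M_\infty$ be the set of products of a monomial in $\theta$ with some $\bar\psi$, $\psi\in\Psi$. It is a countable set of $C^1$ functions and contains the monomials.

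\begin{lemma}\label{l4}
Let $T\to\infty$ and $\sqrt{T/N}\to\rho\in[0,1]$. If $\rho=0$, assume that the design is exponential. Suppose that $w=g_{NT}(w^{(3)})$ satisfies $T\Delta(m;w)\to0$ for every $m\in\mathcal M_\infty$. Then the design is Poisson--Gaussian, and the controls $w$ cannot all be functions of $w^{(2)}$.
\end{lemma}

\noindent\textbf{Proof.} For $\psi\in\Psi$ put
\[
\widehat\psi=E[\psi(x)\mid w],\qquad \epsilon_\psi=\sqrt T(\widehat\psi-\bar\psi),\qquad c_\psi(\theta)=\Cov(x,\psi(x)\mid\theta).
\]

\emph{Step 1: a covariance identity.} If $R(x,w)$ is bounded and $E[R\mid w]=0$, then $|E[mR]|\le\|R\|_\infty\Delta(m;w)$. Let $\omega(\theta)$ be a polynomial and $\chi\in\Psi$. Apply this bound to $(m,R)=(\omega,(\psi-\widehat\psi)\widehat\chi)$ and to $(\omega\bar\chi,\psi-\widehat\psi)$. We obtain
\[
E[\omega(\psi-\widehat\psi)(\widehat\chi-\bar\chi)]=o(1/T).
\]
Write $\psi-\widehat\psi=(\psi-\bar\psi)-\epsilon_\psi/\sqrt T$, condition on $(w^{(3)},\D)$, and use Lemma \ref{l2}. This gives
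\[
E[\omega\epsilon_\psi\epsilon_\chi]=E[\omega\,c_\psi'\Xi\,\epsilon_\chi]+o(1)\{1+(E\epsilon_\chi^2)^{1/2}\}.
\]
Taking $\omega=1$ and $\chi=\psi$ shows that $E\epsilon_\psi^2=O(1)$. By uniform approximation, for every continuous $\omega$,
\begin{equation}\label{cov}
E[\omega\,(\epsilon_\psi-c_\psi'\Xi)\,\epsilon_\chi]\to0 .
\end{equation}

Take $\chi=(\sin\delta x_1,\dots,\sin\delta x_k)'$, where the $x_j$ are the coordinates of $x$. For small rational $\delta>0$, the matrix $C_\chi=\Cov(\chi,x\mid\theta)$ is invertible for all $\theta$, because $C_\chi/\delta\to\Sigma$ uniformly. Define the $k$-vector $\epsilon=C_\chi^{-1}\epsilon_\chi$, a function of $(w,\theta)$.

Relation (\ref{cov}) is bilinear, so it extends to finite combinations of elements of $\Psi$ with coefficients continuous in $\theta$. The combination $\psi-c_\psi'C_\chi^{-1}\chi$ has zero conditional covariance with $x$, and $C_\chi^{-1}\chi$ has conditional covariance $I$ with $x$. Therefore
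\begin{equation}\label{two}
E(\epsilon_\psi-c_\psi'\epsilon)^2\to0,\qquad \|\epsilon\|^2=\langle\epsilon,\Xi\rangle+o(1),
\end{equation}
where $\langle Z,Z^*\rangle=E[Z'\Sigma(\theta)Z^*]$ and $\|\cdot\|$ is the associated norm.

\emph{Step 2: the design is exponential.} Define the scores
\[
S_1=T^{-1/2}\sum_{t\ge2}\nabla_\lambda\log p(x_{1t}\mid\lambda_1,f_t),\qquad
S_2=N^{-1/2}\sum_{i\ge2}\nabla_f\log p(x_{i1}\mid\lambda_i,f_1).
\]
Since $\widehat\psi$ is a bounded function of the regressors, differentiation under the integral gives
\[
\nabla_\lambda E[\widehat\psi\mid\theta]=E[\epsilon_\psi S_1\mid\theta]+T^{-1/2}E[\epsilon_\psi\nabla_\lambda\log p(x\mid\theta)\mid\theta].
\]
The same holds for $\nabla_f$ with $\sqrt{N/T}\,S_2$ in place of $S_1$. Also $E[\widehat\psi\mid\theta]\to\bar\psi$ in $L^2$. As in the proof of the van Trees inequality (Gill and Levit, 1995), integrate by parts against a smooth function compactly supported in the interior of $\Lambda\times F$. If $\omega$ is such a function divided by the density of $\theta$, we get
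\begin{equation}\label{vt}
E[\omega\epsilon_\psi S_1]\to E[\omega\nabla_\lambda\bar\psi],\qquad E[\omega\epsilon_\psi S_2]\to\rho\,E[\omega\nabla_f\bar\psi].
\end{equation}
These $\omega$ are dense in $L^2$ and $E[|S_j|^2\mid\theta]$ is bounded, so (\ref{vt}) holds for all $\omega\in L^2$. With $J_1=C_\chi^{-1}\partial\bar\chi/\partial\lambda'$ and $J_2=C_\chi^{-1}\partial\bar\chi/\partial f'$, it follows that
\begin{equation}\label{vt2}
E[\omega\epsilon S_1']\to E[\omega J_1],\qquad E[\omega\epsilon S_2']\to\rho\,E[\omega J_2].
\end{equation}
Combining (\ref{two})--(\ref{vt2}) gives $\nabla_\lambda\bar\psi=J_1'c_\psi$ for every $\psi\in\Psi$ and, by continuity, every $\theta$. By uniqueness of Fourier transforms,
\[
\nabla_\lambda\log p(x\mid\theta)=J_1'(x-\mu).
\]
If $\rho>0$, then likewise $\nabla_f\log p=J_2'(x-\mu)$, and integration along segments in $\Lambda\times F$ shows that the design is exponential. If $\rho=0$ this was assumed. In both cases $J_1=\partial\eta/\partial\lambda'$ and $J_2=\partial\eta/\partial f'$. Hence $I_1=E_f[J_1'\Sigma J_1]$ and $I_2=E_\lambda[J_2'\Sigma J_2]$.

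\emph{Step 3: the two variance bounds coincide.} Direct calculation gives
\[
\|\Xi\|^2\to E\tr(\Sigma\Sigma_1^{-1})+\rho^2E\tr(\Sigma\Sigma_2^{-1})=k(1+\rho^2).
\]
Let $G_j$ be the Moore--Penrose inverse of $I_j$ where its norm is at most $\ell$, and zero elsewhere. Put $Z=J_1G_1S_1+\rho J_2G_2S_2$. The two scores are uncorrelated given $\theta$. Using this and (\ref{vt2}), both $\|Z\|^2$ and $\langle\epsilon,Z\rangle$ converge to
\[
E\tr(G_1I_1)+\rho^2E\tr(G_2I_2).
\]
Use $\|\epsilon\|^2\ge2\langle\epsilon,Z\rangle-\|Z\|^2$ and let $\ell\to\infty$. By Assumption \ref{a3},
\[
\liminf\|\epsilon\|^2\ge E\,\mathrm{rank}\,I_1+\rho^2E\,\mathrm{rank}\,I_2\ge k(1+\rho^2).
\]
By (\ref{two}), $\|\Xi-\epsilon\|^2=\|\Xi\|^2-\|\epsilon\|^2+o(1)$. Therefore $\|\Xi-\epsilon\|\to0$.

\emph{Step 4: conclusion.} We may now replace $\epsilon$ by $\Xi$ in (\ref{vt2}). Since $E[\Xi S_1'\mid\theta]\to\Sigma_1^{-1}E_f[\Sigma J_1]$, the matrix $J_1$ does not depend on $f$. So $\eta$ is additive. Furthermore,
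\[
\frac{M_A}{\sqrt T}=\frac{A}{\sqrt T}+\Sigma_1\Big\{\frac{\sqrt T}{N}\Sigma_2^{-1}(B-M_B)-\epsilon\Big\}+o_p(1),
\]
and $M_B$ and $\theta$ are functions of $\mathcal H$. The approximation on the right is free of $D$ if $w$ is a function of $w^{(2)}$. Lemma \ref{l3} completes the proof. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{t1}.} For (i), work in the coordinates of (\ref{pg}), which are independent given $\D$. For a Gaussian coordinate, $x_{it}-\bar x_i-\bar x_t+\bar x$ is $\mathcal N(0,(1-1/N)(1-1/T))$ given $\D$ and is independent of the three averages. For a Poisson coordinate, $(x,A,B,D)$ is a $2\times2$ table of independent Poisson counts with odds ratio one, so $x$ is hypergeometric given the margins. In both cases the law of $x$ given $(w^{(3)},\D)$ does not depend on $\D$. This implies (\ref{cmi}).

We prove (ii) and (iii) together, the latter by contradiction. Polynomials are dense among continuous functions. Thus (\ref{cmi}) for all polynomials means that $x$ and $\theta$ are independent given the control.

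\emph{Step 1: the design is exponential.} In case (ii) put $v=(A,B,D)$ and $e(s)=(s,s,-s)$. In case (iii) put $v=(A,B)$ and $e(s)=(s,s)$. The control is equivalent to $v+e(x)$. Given $\theta$, $v$ is independent of $x$. Its density $Q_\theta(v)$ is positive and jointly continuous on a product $\mathcal V$ of sumsets of $\X$, and zero elsewhere. By conditional independence and continuity, for all $\theta,\theta^*$ the product
\[
\frac{p(x\mid\theta^*)}{p(x\mid\theta)}\cdot\frac{Q_{\theta^*}(v)}{Q_\theta(v)}
\]
is invariant under the moves $(x,v)\mapsto(x-s,v+e(s))$ within $\X\times\mathcal V$. For every $s\in\X-\X$, some $v$ has both $v$ and $v+e(s)$ in $\mathcal V$. So the increments of $\log\{p(x\mid\theta^*)/p(x\mid\theta)\}$ depend only on $s$. A continuous function on $\X$ with this property is affine. Hence the design is exponential, and with $\delta=\eta(\theta^*)-\eta(\theta)$,
\begin{equation}\label{shift}
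\frac{Q_{\theta^*}}{Q_\theta}(v+e(s))=e^{\delta's}\,\frac{Q_{\theta^*}}{Q_\theta}(v)\qquad(s\in\X-\X;\ v,\,v+e(s)\in\mathcal V).
\end{equation}

If $T\to\infty$ along a subsequence in (ii), Lemma \ref{l4} applies to a further subsequence and we are done. Otherwise we may take $T\ge3$ fixed and $N\to\infty$. In case (iii), limits below refer to the constant sequence.

\emph{Step 2: a moment identity for fixed $T$.} Fix $\theta=(\lambda,f)$ and write $v=(A,U)$. Let $\Pi_U$ be the conditional law of $(f_2,\dots,f_T)$ given $U$ and $\theta$. Neither $\Pi_U$ nor the density of $U$ depends on $\lambda$. The density of $A$ given $U$ and $\theta$ is $q_\lambda(A;\Pi_U)$, where $q_\lambda(\cdot\,;\Pi)=\int q_A\,d\Pi$. For fixed $A$ in the support, this is a positive, weakly continuous function of $\Pi$ on the compact space of probability measures on $F^{T-1}$.

In case (iii), $\Pi_U$ is the unconditional law of the factors. In case (ii), Lemma \ref{l1}(i) shows that shifting $U$ by a fixed $(s,-s)$ changes the joint density of $(f_2,\dots,f_T,U)$ by $o(1)$ in $L^1$. So the shifted point is in the support with probability tending to one, and $\Pi_{U+(s,-s)}-\Pi_U\to0$ in total variation, in probability.

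Every subsequence has a further subsequence along which $\Pi_U$ converges in law to a random measure $\Pi$. Pass to the limit in (\ref{shift}) with $\theta^*=(\lambda^*,f)$. Do this first for a countable dense set of $(\lambda^*,A,s)$, and then extend by continuity. Almost surely, for all $\lambda^*$,
\[
q_{\lambda^*}(A;\Pi)\ \propto\ \exp\{(\eta(\lambda^*,f)-\eta(\lambda,f))'A\}\,q_\lambda(A;\Pi).
\]
Differentiate the means of both sides at $\lambda^*=\lambda$. With $J_1=\partial\eta/\partial\lambda'$,
\[
\int\frac{\partial M_A}{\partial\lambda'}\,d\Pi=\Big\{\int V_A\,d\Pi+\Var_\Pi(M_A)\Big\}J_1(\theta).
\]
The expectation of $\Pi$ is the unconditional law of the factors. Define the uniformly bounded, positive semidefinite matrices
\[
W_N(\theta)=E[\Var(M_A\mid U,\theta)\mid\theta]/(T-1).
\]
Taking expectations, and recalling that the subsequence was arbitrary, we find
\begin{equation}\label{fixT}
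(\Sigma_1+W_N)^{-1}\dot a\to J_1\qquad\text{for every }\theta,\qquad\text{where }\dot a=E_f[\Sigma J_1].
\end{equation}

\emph{Step 3: $W_N$ vanishes.} By (\ref{fixT}), the kernel of $\dot a(\lambda)$ lies in that of $J_1(\lambda,f)$ for all $f$, and hence in that of $I_1(\lambda)$. So $\dot a$ has full row rank $k$ almost everywhere. Multiply (\ref{fixT}) by $\Sigma$, integrate over $f$, and cancel $\dot a$. This gives $E_f[\Sigma(\Sigma_1+W_N)^{-1}]\to I=E_f[\Sigma\Sigma_1^{-1}]$ for almost every $\lambda$. Therefore
\[
E\tr\big[\Sigma\{\Sigma_1^{-1}-(\Sigma_1+W_N)^{-1}\}\big]\to0 .
\]
The integrand is at least a positive constant times $\tr W_N$, so $E\tr W_N\to0$.

In case (iii), $W_N=\Var(\mu(\lambda,f_2))$. So $\mu$, and hence $\eta$, does not depend on $f$, contradicting Assumption \ref{a3}. In case (ii), (\ref{fixT}) gives $J_1=\Sigma_1^{-1}\dot a$, so $\eta$ is additive. Lemma \ref{l3} then applies with $\widehat Y=T^{-1/2}E[M_A\mid U,\theta]$. \hfill$\square$

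\bigskip
\noindent\textbf{Proof of Theorem \ref{t2}.} Enumerate $\mathcal M_\infty$ as $m_1,m_2,\dots$. Suppose that the bound in (i) or (ii) fails. Then for each $j$ there are $N,T\ge j$ with $L^{-1}\le N/T\le L$, and a control $w$ of the stated form, such that
\[
\sqrt{NT}\max_{l\le j}\Delta(m_l;w)\le1/j .
\]
A subsequence satisfies the hypotheses of Lemma \ref{l4} with $\rho>0$. The first conclusion of that lemma gives a contradiction in (i), and the second gives one in (ii).

For (iii), let $w=w^{(j)}$. Let $\widehat\theta$ be a measurable minimizer of the distance from $(a(\lambda),b(f))$ to $w^{(2)}$. Then $E|\widehat\theta-\theta|^2=O(1/T)$. Let $p_1$ and $p_2$ be the conditional densities of $x$ given $(w,\theta)$ and given $w$, and let $\|\cdot\|_1$ be the norm of $L^1(\mathbb G)$.

Lemma \ref{l2} and Jensen's inequality give $E\|p_1-p(\cdot\mid\theta)\|_1^2=O(1/T)$. Since $\theta\mapsto p(\cdot\mid\theta)$ is Lipschitz in $L^1$, also $E\|p_1-p(\cdot\mid\widehat\theta)\|_1^2=O(1/T)$. By Jensen's inequality again, the last bound holds for $p_2$. Finally,
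\[
\Delta(m;w)=E\big\|E[\{m(\theta)-m(\widehat\theta)\}(p_1-p_2)\mid w]\big\|_1 ,
\]
which is $O(1/T)$ by the Cauchy--Schwarz inequality. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{t3}.} For $N\times T$ arrays, now write $\langle Z,Z^*\rangle=(NT)^{-1}\sum_{it}Z_{it}Z^*_{it}$, with norm $\|\cdot\|$. Let $X=(x_{it})$, $\Gamma=(m_0(\lambda_i,f_t))$, $v_{it}=x_{it}-\mu(\lambda_i,f_t)$ and $r=(\log T/T)^{1/2}$. Let $\mathsf P$ be the projection on the polynomial controls. Then
\[
\widehat\beta-\beta=\langle(I-\mathsf P)X,\Gamma+u\rangle\big/\|(I-\mathsf P)X\|^2 .
\]
Given $\D$, the $v_{it}$ are independent, centered and uniformly subexponential. By Bernstein's inequality, row or column averages of the $v_{it}$ with bounded $\D$-measurable weights are $O_p(r)$, and such averages over the whole panel are $O_p(r^2)$. This holds uniformly over polynomially many averages.

\emph{Step 1: reparametrization.} Put $a_T=T^{-1}\sum_t\mu(\cdot,f_t)$, $b_N=N^{-1}\sum_i\mu(\lambda_i,\cdot)$, $a_i=a_T(\lambda_i)$ and $b_t=b_N(f_t)$. Then $\bar x_i=a_i+\bar v_i$ and $\bar x_t=b_t+\bar v_t$. Near $\Lambda$ and $F$, the functions $a_T,b_N$ converge to $a,b$ in $C^1$ at rate $O_p(r)$. So, with probability tending to one,
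\[
m^*=m_0(a_T^{-1}(\cdot),b_N^{-1}(\cdot)),\qquad \mu^*=\mu(a_T^{-1}(\cdot),b_N^{-1}(\cdot))
\]
are defined on a fixed neighborhood of $\mathcal R=a(\Lambda)\times b(F)$, with derivatives of each order bounded by constants. Define $\xi^m_{it}=m^*(\bar x_i,\bar x_t)-m^*(a_i,b_t)$, and $\xi^\mu$ likewise. With partial derivatives evaluated at $(a_i,b_t)$,
\begin{equation}\label{tay}
\xi^m_{it}=m^*_1\bar v_i+m^*_2\bar v_t+O_p(r^2),\qquad \xi^\mu_{it}=\mu^*_1\bar v_i+\mu^*_2\bar v_t+O_p(r^2),
\end{equation}
uniformly in $i,t$. By Jackson's approximation theorem, $m^*$ and $\mu^*$ are within $O(K^{-s})$ of polynomials of degree $K$ in each variable, for every $s$. Thus, up to errors of norm $o_p(1/T)$,
\begin{equation}\label{res}
(I-\mathsf P)X=(I-\mathsf P)(v-\xi^\mu),\qquad (I-\mathsf P)\Gamma=-(I-\mathsf P)\xi^m .
\end{equation}

\emph{Step 2: the projection is negligible.} Let $\ell_j$, $j\le(K+1)^2$, be the orthonormal tensor Legendre basis on $\mathcal R$. By Markov's inequality for polynomials, derivatives of order $s$ of the $\ell_j$ are $O(K^{1+2s})$ within distance $K^{-2}$ of $\mathcal R$. The density of $(a(\lambda_i),b(f_t))$ is bounded below on $\mathcal R$, so the population Gram matrix has eigenvalues bounded below. The sample Gram matrix at the points $(\bar x_i,\bar x_t)$ differs from it by $O_p(K^4r)$ entrywise. The difference is therefore $O_p(K^6r)=o_p(1)$ in operator norm.

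Expand $\ell_j(\bar x_i,\bar x_t)$ around $(a_i,b_t)$ to first order, with remainder $O_p(K^5r^2)$. Together with (\ref{tay}) and the Bernstein bounds, this gives
\[
\max_j|\langle Z,\ell_j(\bar x_i,\bar x_t)\rangle|=O_p(K^5r^2)\qquad\text{for }Z\in\{v,\xi^m,\xi^\mu\}.
\]
Hence $\|\mathsf PZ\|=O_p(K^6r^2)=o_p(T^{-1/2})$. By (\ref{res}),
\begin{equation}\label{red}
\|(I-\mathsf P)X-v\|=o_p(1),\qquad \langle(I-\mathsf P)X,\Gamma\rangle=\langle\xi^\mu-v,\xi^m\rangle+o_p(1/T).
\end{equation}

\emph{Step 3: the bias.} Insert (\ref{tay}) in $\langle\xi^\mu,\xi^m\rangle$, and a second-order expansion of $\xi^m$ in $\langle v,\xi^m\rangle$. The remainders are $O_p(r^3)=o_p(1/T)$. For bounded $\D$-measurable $c_{it}$, three kinds of terms are also $o_p(1/T)$.
\begin{itemize}
\item $\langle c,\bar v_i\bar v_t\rangle$ is a quadratic form in the $NT$ variables $v_{it}$ with coefficients $O((NT)^{-2})$. Its mean and standard deviation are $O(1/(NT))$.
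\item $\langle cv,\bar v_i^2\rangle$ and $\langle cv,\bar v_t^2\rangle$ are $O_p(r^3)$.
\item The matrix $Z=(c_{it}v_{it})$ has $E\tr\{(ZZ')^2\}=O(T^3)$, so its operator norm is $O_p(T^{3/4})$. The vectors $(\bar v_i)$ and $(\bar v_t)$ have Euclidean norms $O_p(1)$. Thus $\langle cv,\bar v_i\bar v_t\rangle=O_p(T^{-5/4})$.
\end{itemize}
What remains is
\[
\langle\mu^*_1\bar v_i-v,\ m^*_1\bar v_i\rangle+\langle\mu^*_2\bar v_t-v,\ m^*_2\bar v_t\rangle .
\]
Given $\D$, $T$ times the first term is an average over $i$ of independent variables with bounded variances. Its conditional mean is
\[
\frac1{NT}\sum_{it}m_1^*\Big\{\mu_1^*\,\frac1T\sum_s\Sigma(\lambda_i,f_s)-\Sigma(\lambda_i,f_t)\Big\}\overset{p}{\to}\mathcal B_1\,E\Sigma ,
\]
because $m_1^*=\partial_\lambda m_0/\dot a_T$ and $\mu_1^*=\partial_\lambda\mu/\dot a_T$. In the same way, $N$ times the second term tends to $\mathcal B_2E\Sigma$.

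By (\ref{red}), $\|(I-\mathsf P)X\|^2\to E\Sigma$ in probability. Conditioning on $X$ and $\D$ gives $\sqrt{NT}\langle(I-\mathsf P)X-v,u\rangle=o_p(1)$. Lyapunov's theorem, applied conditionally, gives $\sqrt{NT}\langle v,u\rangle\overset{d}{\to}\mathcal N(0,\sigma_u^2E\Sigma)$. This proves (i).

\emph{Step 4: proof of (ii).} Each of $\partial_\lambda m_0$ and $\partial_fm_0$ can be any smooth function. So both biases vanish for all $m_0$ if and only if
\begin{equation}\label{pde}
\partial_\lambda\mu=\Sigma\,\dot a/\Sigma_1,\qquad \partial_f\mu=\Sigma\,\dot b/\Sigma_2 .
\end{equation}
If (\ref{pde}) holds, define new coordinates by $\dot\alpha=\dot a/\Sigma_1$ and $\dot\gamma=\dot b/\Sigma_2$. Then $\partial_\alpha\mu=\partial_\gamma\mu=\Sigma$ on a rectangle, which gives (\ref{link}). Conversely, (\ref{link}) gives $\partial_\lambda\mu=\Sigma\dot\alpha$, and integrating over $f$ gives $\dot a=\Sigma_1\dot\alpha$. This is the first equation in (\ref{pde}), and the second follows by symmetry. \hfill$\square$

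\end{document}
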